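# Arbitrarily many minima of the Franz-Parisi potential for a sparse $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that there is no uniform bound on the number of minima of the equal-temperature Franz-Parisi potential of the $\pm J$ $p$-spin model on $C$-regular random graphs in a uniform field. For every $K$ and all sufficiently large $C$, we specify a very large $p$, a low temperature and a field close to $C$ at which the quenched potential has at least $K$ metastable minima, separated by extensive barriers. At the same parameters, the replica symmetric self-consistent equations have $K$ distinct solutions that satisfy all the ultrametric identities of Ueda and Kabashima. These solutions are nested, and they give the positions and heights of the minima to leading order as $C\to\infty$.

## 1. Introduction

The Franz-Parisi potential (FPP) [1] is the free energy of a system held at overlap $q$ with an equilibrium reference configuration. In the simplest mean-field glasses it has two minima below the dynamical temperature. One describes the liquid, and the other describes the glassy state containing the reference [2].

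For sparse systems, the FPP was computed with the cavity method by Zdeborová and Krzakala [3] and with the replica method by Ueda and Kabashima [4]. The latter authors treated the $\pm J$ $p$-spin model on regular random graphs in a uniform field. They found a family of identities among multi-body overlaps, expressing a one-step ultrametric structure, under which the replica symmetric (RS) equations become the one-step replica symmetry breaking (1RSB) cavity equations at Parisi parameter $x=1$ [5, 6]. They proposed the identities as a test of convergence to the 1RSB solution. For $p=3$ and connectivity $C=4$, they obtained a phase diagram resembling the fully connected one.

One might hope to strengthen these results by showing that the identities select a single glassy state, or at least boundedly many. Related models suggest this. For $p=2$ in zero field, the $x=1$ equation has at most one nontrivial solution [7]. The decoding curve of a regular parity-check code jumps at most once on the erasure channel [8], and a single nontrivial stable fixed point is expected on the binary symmetric channel as well [9]. Glasses with several levels are known in mixed spherical models [10] and binary mixtures [11], and mixed models with any finite number of RSB steps have been constructed rigorously [12]. In these examples, however, each new level comes from a new interaction or a new species.

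In this paper, we show that the strengthening is impossible in the model of [4] itself, which has one interaction order, one coupling strength and one connectivity. Given $K$ and a sufficiently large $C$, we choose parameters with
$$\log p\sim C\log C,\qquad T\sim 2/\log C,\qquad h_0\sim C$$
at which the true quenched FPP has $K$ metastable minima and the RS equations have $K$ matching ultrametric solutions. The levels come from the discreteness of the local field, which is a feature of sparse systems. We know of no earlier example of this kind in a pure model on regular graphs.

The proofs use no replica assumption. They rely on planting [13], which was applied to the FPP of fully connected models in [14, 15], on Frieze's combination of the second moment with concentration [16], and on the standard fractional moment method. We also use the Bayesian reading of the $x=1$ equations from [5, 6].

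Section 2 defines the model and the parameters. Section 3 proves the existence of the minima, and section 4 constructs the ultrametric solutions. Section 5 discusses the scope of the results. Four computations are given in the appendices.

## 2. Model setup

Consider $N$ Ising spins and $M=NC/p$ factors, with Hamiltonian
$$H_0(\boldsymbol\sigma)=-\sum_{a=1}^M J_a\prod_{j\in\partial a}\sigma_j-h_0\sum_{j=1}^N\sigma_j .\tag{1}$$
The sets $\partial a$ form a uniformly random $C$-regular $p$-uniform hypergraph, and the $J_a$ are independent uniform signs. Let $\boldsymbol s$ be drawn from the Gibbs measure at inverse temperature $\beta=1/T$. For $q\in\{1-2d/N: d=0,\dots,N\}$, the equal-temperature FPP is defined by
$$-\beta v_N(q)=\frac1N\,\mathbb E\log\sum_{\boldsymbol\sigma:\ \boldsymbol\sigma\cdot\boldsymbol s=Nq}e^{-\beta H_0(\boldsymbol\sigma)} .\tag{2}$$
Our bounds hold for all large $N$, so we do not need the limit of $v_N$ to exist.

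We next recall the RS equations for the stationary points of the FPP [4]. We absorb $\beta$ into all cavity fields and put $\theta=\tanh\beta$. The unknowns are distributions $\rho(h)\mu(w|h,s)$ and $\hat\rho(\hat h)\hat\mu(\hat w|\hat h,s)$, where $s=\pm1$. They must be reproduced by the updates
$$w=\beta h_0+\sum_{a=1}^{C-1}\hat w_a,\qquad \tanh\hat w=J\theta\prod_{j=1}^{p-1}\tanh w_j ,\tag{3}$$
applied together with the same updates for $h$ and $\hat h$. In the first update, the pairs $(\hat h_a,\hat w_a)$ are independent given $s$. In the second, one draws $J$ and independent $h_j\sim\rho$, then spins $s_j$ with probability proportional to $\exp(\beta Js\prod_js_j+\sum_jh_js_j)$, and finally $w_j\sim\mu(\cdot|h_j,s_j)$. The ultrametric identities of [4] are
$$\mathbb E[s\tanh^nh\,\tanh^lw]=\mathbb E[\tanh^nh\,\tanh^{l+1}w]\qquad(n,l\ge0),\tag{4}$$
where $h\sim\rho$, $\mathbb E[s|h]=\tanh h$ and $w\sim\mu(\cdot|h,s)$.

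We now choose the parameters. Fix $K\ge2$ and put
$$\eta=\frac1{5K^2},\qquad\kappa=1-\eta,\qquad\gamma=\frac1\eta-\frac35,\qquad m=\lceil(\log C)^2\rceil .$$
We abbreviate
$$L=4\beta,\quad \varepsilon=e^{-2\beta},\quad\lambda=e^{-2\beta h_0},\quad\bar\varepsilon=\frac{\varepsilon}{1+\varepsilon},\quad\bar\lambda=\frac{\lambda}{1+\lambda},$$
$$b_n=\binom Cn\bar\varepsilon^{\,n}(1-\bar\varepsilon)^{C-n},\qquad\delta=\bar\lambda b_m .$$
The values of $\beta$, $h_0$ and $p$ are determined, in this order, by
$$C\bar\varepsilon=\kappa m,\qquad h_0=C-2m-2\gamma,\qquad p=\left\lceil\frac{L\bar\varepsilon}{C\delta}\right\rceil .\tag{5}$$

Asymptotic notation refers to $C\to\infty$ at fixed $K$. Whenever $N$ is present, the limit $N\to\infty$ is taken first. "With high probability" refers to $N\to\infty$ at fixed large $C$.

Let $f_i=b_{m+i}/b_m$. From $b_{n+1}/b_n=\varepsilon(C-n)/(n+1)$ we obtain
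$$f_i\to\kappa^i\ \ (i\in\mathbb Z),\qquad f_i\le\kappa^i\ \ (i\ge0),\qquad f_i\le2^{|i|}\ \ (i<0).\tag{6}$$
Stirling's formula and (5) give
$$b_m\sim\frac{(\kappa e^{1-\kappa})^m}{\sqrt{2\pi m}},\qquad pC\delta\sim L\varepsilon,\qquad m\asymp L^2,\qquad C\asymp L^2e^{L/2}.\tag{7}$$
Since $\kappa e^{1-\kappa}<1$, the product $p\bar\lambda$ grows faster than every power of $C$. Also $\log p\sim C\log C$ and $\delta\ge p^{-2}$. In particular, $e^{-p\bar\lambda/2}$ is smaller than every fixed power of $1/p$.

Finally, we define the numbers that will locate the minima. For $k\in\mathbb Z$ let
$$u_k=\sum_{i\ge k}\kappa^i=\kappa^k/\eta .$$
Let $\Lambda$ be the continuous convex function on $[0,\infty)$ with $\Lambda(0)=0$ and slope $\gamma-i$ on $(u_{i+1},u_i)$. Put
$$G(u)=\tfrac12u^2-\Lambda(u),\qquad G_k=G(u_k).$$
For $k\ge0$ we have
$$\alpha_k:=u_k+k-\gamma=\frac35+\sum_{i=0}^{k-1}(1-\kappa^i)\ge\frac35,\qquad \alpha_k\le\frac7{10}\ \text{ if }k\le K,\tag{8}$$
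and therefore
$$G_k-G_{k+1}=\kappa^k(\alpha_k-\kappa^k/2)>0 .\tag{9}$$

The following picture motivates these choices, although the proofs do not rely on it. The rare down spins of $\boldsymbol s$ fall into classes according to the number $m+i$ of violated factors around them. Class $i$ has density about $\delta\kappa^i$, and reversing one of its spins costs $L(\gamma-i)$. If a density $u\delta$ of these spins is mobile, their fluctuations lower each cost by $Lu$. Self-consistency then requires $u=\sum_{i>\gamma-u}\kappa^i$. By (8), this staircase equation is solved by each of $u_1,\dots,u_K$.

## 3. Planting approach to Franz-Parisi potential

We magnify the potential near $q=1$ by writing
$$-\beta v_N(1-4\delta D)=e_0+L\delta\,F_N(D),\qquad e_0=\beta h_0\tanh(\beta h_0)+\frac Cp\beta\theta .$$
With $\nu=\delta N$, the variable $D$ corresponds to Hamming distance $d=2D\nu$. Minima of $v_N$ are maxima of $F_N$.

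**Theorem 1.** *Fix $K\ge2$ and $0<\zeta<1/20$, and take the parameters (5). There is $c=c(K,\zeta)>0$ such that, for all sufficiently large $C$, all $N\ge N_0(C)$ with $NC/p$ an integer, and $k=1,\dots,K$,*
$$\max_{|D-u_k|<\zeta}F_N(D)=G_k+o(1),\tag{10}$$
$$F_N(D)\le G_k-c\quad\text{if }\ 0\le D\le u_k+\tfrac1{20}\ \text{ and }\ |D-u_k|\ge\zeta .\tag{11}$$

The intervals $|D-u_k|\le1/20$ are disjoint, because $u_k-u_{k+1}=\kappa^k\ge9/10$. Hence $v_N$ has at least $K$ local minima. Each has a barrier of height at least $2c\delta$ on both sides, uniformly in $N$.

### 3.1. Planted ensemble

We use the configuration model, in which the $NC$ half-edges of the spins are matched uniformly to the $Mp$ slots of the factors. Put $\xi_a=J_a\prod_{j\in\partial a}s_j$, and call $a$ violated if $\xi_a=-1$. The planted law $\mathbb P_1$ gives a triple (graph, couplings, $\boldsymbol s$) a probability proportional to $e^{-\beta H_0(\boldsymbol s)}$. Under $\mathbb P_1$, the graph, the $s_j$ and the $\xi_a$ are independent, with
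$$\mathbb P_1(s_j=-1)=\bar\lambda,\qquad\mathbb P_1(\xi_a=-1)=\bar\varepsilon .$$

For a set $S$ of spins, let $n_a(S)$ be the number of its half-edges in factor $a$. Reversing $S$ multiplies the Boltzmann weight of $\boldsymbol s$ by
$$W(S)=\prod_{j\in S}\lambda^{s_j}\prod_{a:\ n_a(S)\text{ odd}}\varepsilon^{\xi_a}.$$
Let $Z_d=\sum_{|S|=d}W(S)$. The planted and original ensembles differ because of the field, but the difference is negligible on our scale. In Appendix A we show that, with high probability under $\mathbb P_1$,
$$|\log Z_d-L\nu F_N(d/2\nu)|\le2\nu\qquad\text{for all }d.\tag{12}$$
We work under $\mathbb P_1$ for the rest of this section.

A down spin $j$ has *level* $i(j)=i$ if exactly $m+i$ of its half-edges lie in violated factors. With high probability, there are $M\bar\varepsilon$ violated factors and $f_i\nu$ down spins of level $i$, with errors at most $N^{2/3}$. We restrict to this event. For a set $A$ of down spins, (5) gives the exact formula
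$$\log W(A)=-L\sum_{j\in A}(\gamma-i(j))+L\sum_a\xi_a\lfloor n_a(A)/2\rfloor .\tag{13}$$
We will also use the relation $C^2\nu/M\sim L\varepsilon$, which follows from (7).

### 3.2. Upper bound on $F_N$

Split the reversed set into a set $A$ of $u\nu$ down spins and a set $B$ of $u'\nu$ up spins, so that $u+u'=2D$. All estimates below are uniform in $D\le u_0$.

We first sum over $A$. Condition on $\boldsymbol s$, on $\boldsymbol\xi$, and on which half-edges lie in violated factors. Place the remaining half-edges of $A$ in the satisfied factors one at a time. Each lands in a factor already hit by $A$ with probability at most $2C|A|/M$. The number of such repetitions bounds the last sum in (13). Thus the conditional expectation satisfies
$$\mathbb E\,W(A)^{1/4}\le\exp\Big\{-\frac L4\sum_{j\in A}(\gamma-i(j))+\frac{2C^2|A|^2}{M}e^{L/4}\Big\},$$
and the last term in the exponent is $O(L\nu e^{-L/4})$.

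For every real $t$,
$$\sum_{|A|=u\nu}e^{-\frac L4\sum_{j\in A}(\gamma-i(j))}\le e^{-Ltu\nu/4}\prod_{j:\,s_j=-1}\big(1+e^{L(t-\gamma+i(j))/4}\big).$$
By (6) and dominated convergence, the logarithm of the right-hand side is
$$-\frac{L\nu}4\Big[tu-\sum_{i\in\mathbb Z}\kappa^i(t-\gamma+i)_++o(1)\Big].$$
The supremum over $t$ of the first two terms in the bracket is $\Lambda(u)$. Finitely many values of $t$ approximate it to any accuracy, uniformly on $[0,2u_0]$. Markov's inequality and a union bound over $|A|$ now give, with high probability,
$$\sum_{|A|=u\nu}W(A)^{1/4}\le\exp\Big\{\frac{L\nu}4[-\Lambda(u)+o(1)]\Big\}.\tag{14}$$

We next sum over $B$. The first moment of this sum is dominated by rare graphs, so we use the fractional power
$$\vartheta=1-L^{-1}\log(1/\kappa).$$
Condition now on $\boldsymbol s$, on $\boldsymbol\xi$ and on the positions of all half-edges of down spins. These determine every $W(A)$. Appendix B shows that, for every $A$ of size $u\nu$,
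$$\mathbb E\sum_{|B|=u'\nu}\Big(\frac{W(A\cup B)}{W(A)}\Big)^{\vartheta}\le\exp\big\{L\nu\,[uu'-\tfrac12u'^2+o(1)]\big\}.\tag{15}$$

Since $1/4\le\vartheta\le1$, we have
$$\Big(\sum_{A,B}W(A\cup B)\Big)^\vartheta\le\sum_{A,B}W(A\cup B)^\vartheta,\qquad\sum_AW(A)^\vartheta\le\Big(\sum_AW(A)^{1/4}\Big)^{4\vartheta}.$$
We combine these with (14) and (15), and apply Markov's inequality to each of the polynomially many pairs of sizes. Since $\vartheta\to1$ and
$$-\Lambda(u)+uu'-\tfrac12u'^2=G(u)-2(D-u)^2,$$
relation (12) yields
$$F_N(D)\le\Phi(D)+o(1),\qquad\Phi(D)=\max_{0\le u\le2D}\big[G(u)-2(D-u)^2\big].\tag{16}$$

Let $1\le k\le K$ and $D\le u_k+1/20$. The function maximized in (16) is concave in $u$. By (8), its right derivative at $u_k$ is
$$\alpha_k-1+4(D-u_k)<0 ,$$
so the maximum is attained at some $u\le u_k$. The function $G$ is convex on each $[u_{i+1},u_i]$, and so (9) implies $G(u)<G_k$ for $u<u_k$. Consequently,
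$$\Phi(u_k)=G_k,\qquad\Phi(D)<G_k\quad\text{for }D\in[0,u_k+\tfrac1{20}]\setminus\{u_k\}.\tag{17}$$
Because $\Phi$ is continuous, this proves (11) and the upper bound in (10).

### 3.3. Lower bound on $F_N$

Let $U$ be the set of down spins of level at least $k$. By (6),
$$|U|=(u_k+o(1))\nu,\qquad\sum_{j\in U}(\gamma-i(j))=(\Lambda(u_k)+o(1))\nu,$$
and only $O(m\nu)=o(C\nu)$ half-edges of $U$ lie in violated factors. Under the first conditioning of section 3.2, the expected number of pairs of half-edges of $U$ that share a factor is
$$O\Big(\frac{C^2\nu^2}M+\frac{m^2\nu^2}{M\bar\varepsilon}\Big)=O(L\varepsilon\nu).$$

Let $\Omega$ be the event that the counts of section 3.1 hold and that there are at most $\nu/L$ such pairs. Then $\mathbb P_1(\Omega)\ge1/2$. On $\Omega$, (13) gives
$$\log W(U)\ge-L\nu[\Lambda(u_k)+o(1)].\tag{18}$$

Let $\Pi$ be the map on triples that reverses $U$ and keeps the graph and the couplings. Every triple in $\Pi\Omega$ has at least $M\bar\varepsilon+(u_k-o(1))C\nu$ violated factors. Under $\mathbb P_1$, the number of violated factors is binomial with mean $M\bar\varepsilon\sim C^2\nu/L$. Bernstein's inequality therefore gives
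$$\mathbb P_1(\Pi\Omega)\le\exp\{-L\nu[\tfrac12u_k^2-o(1)]\}.\tag{19}$$

Thus $\Pi$ maps a likely set into a very unlikely one, which forces its fibres to be heavy. For $\omega^*\in\Pi\Omega$, call the fibre $\Omega\cap\Pi^{-1}(\omega^*)$ light if its probability is at most $\mathbb P_1(\omega^*)/(4\mathbb P_1(\Pi\Omega))$. The light fibres have total probability at most $1/4$. Hence, with probability at least $1/4$, the sampled triple $\omega$ lies in a fibre $\mathcal F$ that is not light.

All members of $\mathcal F$ have the same Hamiltonian, so ratios of their probabilities are ratios of Boltzmann weights. Their spin configurations lie within distance $d_k=(2u_k+o(1))\nu$ of one another. Since $\mathbb P_1(\Pi\omega)/\mathbb P_1(\omega)=W(U)$, we obtain from (18) and (19)
$$\sum_{d\le d_k}Z_d\ \ge\ \frac{\mathbb P_1(\mathcal F)}{\mathbb P_1(\omega)}\ \ge\ \frac{W(U)}{4\,\mathbb P_1(\Pi\Omega)}\ \ge\ e^{L\nu[G_k-o(1)]}.$$
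By (12), some $D\le u_k+o(1)$ satisfies $F_N(D)\ge G_k-o(1)$. By (11), this $D$ lies within $\zeta$ of $u_k$. This completes the proof of Theorem 1. ∎

These minima are metastable: the end of Appendix A shows that $\max_DF_N(D)\to\infty$, so the global minimum of $v_N$ lies elsewhere.

## 4. Nested ultrametric structures

We now construct a solution of the RS equations for each minimum, treating all $K$ solutions at once. Call the law of a vector $(\hat w^0,\dots,\hat w^K)\in[-\beta,\beta]^{K+1}$ *nested* if it is invariant under a global change of sign and $\tanh\hat w^0,\dots,\tanh\hat w^K$ is a martingale. The component $\hat w^0$ plays the role of $\hat h$.

Take $n$ independent copies of such a vector and set
$$w^k=\beta h_0+\sum_{a=1}^n\hat w_a^k,\qquad\mathcal N^k=\frac{\cosh w^k}{\prod_a\cosh\hat w_a^k}=\frac12\sum_{s=\pm1}e^{\beta h_0s}\prod_{a=1}^n(1+s\tanh\hat w_a^k).\tag{20}$$
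Let $\mathcal V_n$ be the law of $(w^0,\dots,w^K)$ after reweighting by $\mathcal N^K/\mathcal N^0$. Let $\mathcal T$ be the map that forms $\mathcal V_{C-1}$ and then applies the second update in (3) to every component, with a common $J$.

Before reweighting, both $\mathcal N^k$ and $\mathcal N^k\tanh w^k$ are martingales in $k$. It follows that $\mathcal V_n$ is a probability law under which $\tanh w^k$ is a martingale. Hence $\mathcal T$ preserves nested laws, and it is weakly continuous. Moreover, the pair $(w^0,w^k)$ is reweighted by $\mathcal N^k/\mathcal N^0$. On each pair $(\hat w^0,\hat w^k)$, therefore, $\mathcal T$ acts as the $x=1$ cavity recursion of [4, 6].

Following [3, 4], a nested fixed point yields solutions of the RS equations. Let $P_2$ be the law of $(h,w)=(w^0,w^k)$ under $\mathcal V_{C-1}$, let $\rho$ be its first marginal, and put
$$\mu(dw|h,s)=\frac{1+s\tanh w}{1+s\tanh h}\,P_2(dw|h).\tag{21}$$
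Define $\hat\rho$ and $\hat\mu$ in the same way. These are normalized by the martingale property. The first update in (3) holds because
$$\prod_a\frac{1+s\tanh\hat w_a}{1+s\tanh\hat h_a}=\frac{\mathcal N^k}{\mathcal N^0}\,\frac{1+s\tanh w}{1+s\tanh h}.$$
In the second update, summation over the $s_j$ produces the required factor $(1+s\tanh\hat w)/(1+s\tanh\hat h)$. Finally, (21) gives $\mathbb E[s|h,w]=\tanh w$, which implies (4).

The overlap of this solution with the reference is $q_k=\mathbb E_{\mathcal V_C}\tanh^2w^k$. We denote by $g_k$ its value of the RS functional of [4], which is recalled in Appendix D.

**Theorem 2.** *Fix $K\ge2$ and take the parameters (5). For all sufficiently large $C$, the map $\mathcal T$ has a nested fixed point such that, for $k=1,\dots,K$,*
$$q_k=1-4\delta\,(u_k+o(1)),\tag{22}$$
$$-\beta g_k=e_0+L\delta\,(G_k+o(1)).\tag{23}$$
*In particular, the RS equations have $K$ distinct solutions with a common $\rho$, each satisfying all the identities (4). Their mutual overlaps are ultrametric:*
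$$\mathbb E_{\mathcal V_C}[\tanh w^k\tanh w^{k'}]=q_{\min(k,k')}.\tag{24}$$

### 4.1. An invariant region

Let $\varphi(y)=e^{y/2}-1-y/2$. Define $\mathcal R$ as the set of nested laws for which $|\hat w^0|\le p^{-10}$ almost surely and, for each $k=1,\dots,K$, the variable $y=2(\beta-|\hat w^k|)\in[0,L/2]$ satisfies
$$|C\,\mathbb Ey-u_kL|\le\frac L{10},\qquad C\,\mathbb E\varphi(y)\le1,\qquad C\,\mathbb E(e^y-1)\le L^2.\tag{25}$$
This set is convex and weakly compact. To see that it is not empty, take $\hat w^0=0$ and the constants $y=u_kL/C$. The magnitudes $|\hat w^k|$ then increase with $k$, so the signs can be chosen to give a symmetric martingale.

We will prove $\mathcal T\mathcal R\subset\mathcal R$. All estimates are uniform over $\mathcal R$.

The bound on $\hat w^0$ gives $0<\tanh w^0\le e^{-\lambda}$. The updated field therefore satisfies $|\tanh\hat w^0|\le e^{-(p-1)\lambda}$, and the bound on $\hat w^0$ is preserved. It also follows that
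$$\mathcal N^0=(1+O(Cp^{-10}))\cosh(\beta h_0).$$

### 4.2. Update at a spin

Fix $k$, drop it from the notation for the fields, and let $n\in\{C-1,C\}$. By (20),
$$\frac{\mathcal N^k}{\cosh(\beta h_0)}=\bar\lambda\,(1+e^{2w})\prod_a(1-\tanh\hat w_a).$$
Write $\langle X\rangle=b_m^{-1}\,\mathbb E[X\prod_a(1-\tanh\hat w_a)]$, where $\mathbb E$ refers to the independent copies. For every function $\psi\ge0$,
$$\mathbb E_{\mathcal V_n}\psi(w)=(1+O(Cp^{-10}))\,\delta\,\langle(1+e^{2w})\psi(w)\rangle .\tag{26}$$

Under the probability law $b_m\langle\cdot\rangle$, the $\hat w_a$ are independent and the $y_a$ keep their original law. Given $y_a$, the sign of $\hat w_a$ is positive with probability $\varepsilon e^{y_a}/(1+\varepsilon e^{y_a})$. A zero field is assigned a fair sign. Let $m+I$ be the number of positive signs, and put $Y=-\sum_a\mathrm{sgn}(\hat w_a)y_a$. Then (5) gives
$$2w=(C-n)\frac L2+\Delta,\qquad\Delta=Y+L(I-\gamma).$$

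With $\bar Y=C\,\mathbb Ey$, Appendix C shows that
$$\langle\mathbb 1_{I=i}\rangle\to\kappa^i,\qquad\big\langle\mathbb 1_{I=i}\,e^{|Y-\bar Y|/2}\big\rangle\le O(1)\times\begin{cases}\kappa^{i/2}&(i\ge0),\\2^{|i|}&(i<0).\end{cases}\tag{27}$$
By (8) and (25),
$$L(i-k+\tfrac12)\le\bar Y+L(i-\gamma)\le L(i-k+\tfrac45).$$
Summing (27) over $i$, we find
$$\langle e^{-\Delta/2}\mathbb 1_{I\ge k}\rangle+\langle e^{\Delta/2}\mathbb 1_{I<k}\rangle=O(e^{-L/10}),\qquad\langle e^{\Delta/2}\mathbb 1_{I<k-1}\rangle=O(e^{-3L/5}).\tag{28}$$
These imply
$$\langle e^{-|\Delta|/2}\rangle=O(e^{-L/10}),\qquad\langle\mathbb 1_{\Delta>0}\rangle=u_k+o(1),\qquad\langle\min(1,e^{\Delta+L/2})\rangle=O(1).\tag{29}$$
For the last estimate, bound the minimum by $1$ when $I\ge k-1$ and by $e^{\Delta/2+L/4}$ otherwise.

### 4.3. Update at a factor

Take $n=C-1$, so that $\Delta=2w-L/2$. By (7), relation (26) becomes
$$C(p-1)\,\mathbb E_{\mathcal V_{C-1}}\psi=(1+o(1))\,L\,\langle(\varepsilon+e^\Delta)\psi\rangle .\tag{30}$$
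Put $z=e^{-2|w|}/\varepsilon$. Then $z=e^{-\Delta}$ for $\Delta\ge-L/2$, and $z=e^{\Delta+L}$ otherwise. For $\Delta\le0$ it follows that
$$(\varepsilon+e^\Delta)z\le2\min(1,e^{\Delta+L/2}),\qquad(\varepsilon+e^\Delta)\sqrt z\le2e^{\Delta/2}.$$

Among the $p-1$ incoming fields, let $S_1$ be the sum of the $z_j$ with $\Delta_j>0$, and let $S_2$ be the sum of the others. From (29), (30), independence and subadditivity of the square root, we obtain
$$C\,\mathbb ES_1=(u_k+o(1))L,\quad C\,\mathbb ES_1^2=o(1),\quad C\,\mathbb ES_2=O(L),\quad C\,\mathbb E\sqrt{S_2}=o(1).\tag{31}$$

Let $y'$ be the updated value of $y$, and let $S=S_1+S_2$. The second update in (3) reads
$$\tanh^{-1}(\varepsilon e^{y'})=\tanh^{-1}\varepsilon+\sum_j\tanh^{-1}(\varepsilon z_j).$$
The function $\tanh$ is subadditive on $[0,\infty]$, and its derivative is at least $1-4\varepsilon^2$ on $[0,\tanh^{-1}\varepsilon+\varepsilon]$. Hence
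$$1+(1-4\varepsilon^2)\min(S,1)\le e^{y'}\le1+S .$$
This yields
$$(1-4\varepsilon^2)S_1-S_1^2\le y'\le S_1+\sqrt{S_2},\qquad\varphi(y')\le\min(S^2,\sqrt S)\le4S_1^2+2\sqrt{S_2}.$$
Together with (31), these bounds give
$$C\,\mathbb Ey'=(u_k+o(1))L,\qquad C\,\mathbb E\varphi(y')=o(1),\qquad C\,\mathbb E(e^{y'}-1)=O(L).\tag{32}$$
Thus (25) is preserved for large $C$, and the Schauder-Tychonoff theorem gives a fixed point in $\mathcal R$.

To compute its overlap, take $n=C$, so that $2w=\Delta$. By (26) and (29),
$$1-q_k=(1+o(1))\,4\delta\Big\langle\frac{e^\Delta}{1+e^\Delta}\Big\rangle=4\delta\,(u_k+o(1)),$$
which is (22). Relation (24) follows from the martingale property, and (23) is derived in Appendix D. This proves Theorem 2. ∎

The argument for each $k$ involved only the pair $(\hat w^0,\hat w^k)$. The $x=1$ iteration therefore has $K$ disjoint trapping regions, and a distribution started in one of them never leaves it.

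## 5. Conclusion

We have shown that the FPP of the $\pm J$ $p$-spin model on regular random graphs in a uniform field can have arbitrarily many metastable minima. Each minimum we constructed is matched, in position and height to leading order, by an ultrametric solution of the equations of [4]. The correspondence between the FPP and the $x=1$ equations thus holds here to that accuracy, but it cannot be supplemented by uniqueness or by any bound on the number of solutions that is uniform in the parameters.

All $K$ solutions satisfy (4) exactly, so these identities cannot tell which one an iteration has reached. Their free energies differ, and by (9) the lowest of the $K$ values belongs to the smallest overlap. A transition criterion that compares the glassy and paramagnetic free energies must therefore specify which glassy solution is meant.

The construction needs very large $C$ and $p$, and its minima lie close to $q=1$. It does not conflict with the numerical results of [4] for $p=3$ and $C=4$. It also leaves open the expectation in [9], which concerns noiseless parity checks. Our hierarchy consists of metastable minima, and we make no claim about the number of static RSB steps. It remains to be determined how small $p$ and $C$ can be, and whether several glassy minima at positive overlap can occur in zero field.

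## Appendix A. Derivation of (12)

Let $\mathbb P_0$ be the law of the triple in the configuration model with uniform couplings and $\boldsymbol s$ drawn from the Gibbs measure. Let $Z$ be the partition function and $\bar Z=\mathbb E_0Z=(2\cosh\beta h_0)^N(\cosh\beta)^M$. Then $d\mathbb P_1/d\mathbb P_0=Z/\bar Z$.

Put $X_d=\log Z_d-\beta H_0(\boldsymbol s)$, which is the logarithm in (2). As a function of the graph, $\boldsymbol s$ and $\boldsymbol\xi$, it changes by at most $CL/2$ when one $s_j$ changes. It changes by at most $L$ when one $\xi_a$ changes or two half-edges are switched. Azuma's inequality gives
$$\mathbb P_1(|X_d-\mathbb E_1X_d|>tN)\le2e^{-t^2N/(CL)^2}.\tag{A.1}$$
The same bound holds for $\log Z$ under $\mathbb P_0$.

Averaging over the couplings, we have
$$\mathbb E_0(Z/\bar Z)^2=\mathbb E\prod_a\Big(1+\theta^2\prod_{j\in\partial a}\tau_j\Big),$$
where the $\tau_j$ are independent signs that are negative with probability $2\bar\lambda(1-\bar\lambda)$. Let $r$ be the fraction of negative $\tau_j$. The event $r\notin[\bar\lambda/2,1/2]$ has probability at most $2e^{-N\bar\lambda/8}$. It contributes at most $2$, since the product is at most $2^M$ and $p\bar\lambda\ge8C$.

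Given $r$, the signs in the slots are distributed as independent signs, negative with probability $r$, conditioned on an event of probability at least $1/(NC+1)$. The remaining contribution is therefore at most $(NC+1)(1+e^{-p\bar\lambda})^M$. Hence, for large $N$,
$$\mathbb E_0(Z/\bar Z)^2\le e^{Np^{-20}}.$$

The Paley-Zygmund inequality now gives $\mathbb P_0(Z\ge\bar Z/2)\ge\frac14e^{-Np^{-20}}$. Comparing this with the concentration of $\log Z$, we find that $Z\ge\bar Ze^{-Np^{-9}}$ with high probability under $\mathbb P_0$. By (A.1),
$$\mathbb P_0(|X_d-\mathbb E_1X_d|>\nu)\le\mathbb P_0(Z<\bar Ze^{-Np^{-9}})+2e^{Np^{-9}-N\delta^2/(CL)^2}.$$
This tends to zero uniformly in $d$, because $\delta\ge p^{-2}$.

The ensemble in (2) is $\mathbb P_0$ conditioned on the hypergraph being simple. At fixed $p$ and $C$, that event has probability bounded away from zero as $N\to\infty$ [17]. Since $|X_d|/N$ is bounded, the expectation of $X_d$ in (2) differs from $\mathbb E_1X_d$ by at most $3\nu/2$ for large $N$. Under $\mathbb P_1$, the quantity $-\beta H_0(\boldsymbol s)/N$ converges in probability to $e_0$. Another application of (A.1) gives (12).

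Finally, $\mathbb P_1(Z<\bar Z/N)\le1/N$. Also, $N^{-1}\log\bar Z-e_0$ is at least the binary entropy of $\bar\lambda$ minus $C/p$, and hence at least $\bar\lambda/2$. Since $\bar\lambda/(L\delta)\to\infty$, relation (12) shows that $\max_DF_N(D)\to\infty$.

## Appendix B. Derivation of (15)

We may assume $u'>0$. Let $\xi_a^A$ be the signs after reversing $A$. At most $M\bar\varepsilon+C|A|+N^{2/3}$ of them are negative.

The $n=C|B|$ half-edges of $B$ are placed uniformly in the slots not used by down spins. Every sequence of $n$ factors therefore has probability at most $[M(1-3\bar\lambda)]^{-n}=M^{-n}e^{o(\nu)}$. The sum over all sequences of $\prod_{a:\,n_a\text{ odd}}\varepsilon^{\vartheta\xi_a^A}$ is $n!$ times the coefficient of $z^n$ in
$$\prod_a\big(\cosh z+\varepsilon^{\vartheta\xi_a^A}\sinh z\big).$$
Thus, for every $z>0$,
$$\mathbb E\Big(\frac{W(A\cup B)}{W(A)}\Big)^\vartheta\le e^{o(\nu)}\lambda^{\vartheta|B|}\frac{n!}{(Mz)^n}\,e^{Mz^2/2+M\varepsilon^\vartheta z}\,(1+\varepsilon^{-\vartheta}z)^{M\bar\varepsilon+C|A|+N^{2/3}}.$$

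Choose $z=\varepsilon^\vartheta r$ with $r=n/(M\bar\varepsilon)\sim u'L/C$. Using $\varepsilon^{2\vartheta}=\varepsilon^2/\kappa$, we obtain
$$\frac{n!}{(Mz)^n}\le en\,e^{-n}(\bar\varepsilon\varepsilon^{-\vartheta})^n,\qquad Mz^2=O(L\varepsilon\nu),\qquad M\varepsilon^\vartheta z=(m+o(1))|B|,$$
$$(M\bar\varepsilon+C|A|+N^{2/3})\log(1+r)\le n+L\nu[uu'-\tfrac12u'^2+o(1)].$$

There are at most $(e/(u'\delta))^{|B|}$ choices of $B$. The left-hand side of (15) is therefore at most
$$\Big[\frac e{u'\delta}\,(\lambda\varepsilon^{-C})^\vartheta\,\bar\varepsilon^{\,C}e^m\Big]^{u'\nu}\exp\{L\nu[uu'-\tfrac12u'^2+o(1)]\}.$$
By (5), $\lambda\varepsilon^{-C}=e^{L(m+\gamma)}$, so that $(\lambda\varepsilon^{-C})^\vartheta=\lambda\varepsilon^{-C}\kappa^{m+\gamma}$. Also $(\bar\varepsilon/\varepsilon)^C=e^{-\kappa m+o(1)}$. By (7), the expression in the first square bracket equals
$$O\Big(\frac{(\kappa e^{1-\kappa})^m}{u'b_m}\Big)=O(L/u').$$
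Its contribution to the exponent is at most $O(\nu\log L)=o(L\nu)$, uniformly for $0<u'\le2u_0$. This proves (15).

## Appendix C. Derivation of (27)

For $t\in\{0,\pm1/2\}$ and $j=m+i$, independence gives
$$b_m\langle\mathbb 1_{I=i}\,e^{tY}\rangle=\binom nj\Psi_+^j\Psi_-^{n-j},\qquad\Psi_+=\mathbb E\frac{\varepsilon e^{(1-t)y}}{1+\varepsilon e^y},\qquad\Psi_-=\mathbb E\frac{e^{ty}}{1+\varepsilon e^y}.$$
For $0\le y\le L/2$ we have the elementary bounds
$$0\le1-\frac{1+\varepsilon}{1+\varepsilon e^y}\le\varepsilon(e^y-1),\qquad e^{3y/2}-1\le2e^{L/4}(e^y-1),\qquad0\le e^{ty}-1-ty\le2|t|\varphi(y).$$
Using (25) and $C\asymp L^2e^{L/2}$, we find
$$\frac{\Psi_+}{\bar\varepsilon}=1+O(e^{-L/4}),\qquad\frac{\Psi_-}{1-\bar\varepsilon}=1+\frac{t\bar Y+O(|t|)+O(L^2e^{-L/4})}C .$$

For $t=0$ and fixed $i$, these estimates and (6) give the first part of (27). For $t=\pm1/2$, since $\bar Y/C=O(e^{-L/4})$, they give
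$$\big\langle\mathbb 1_{I=i}\,e^{t(Y-\bar Y)}\big\rangle\le O(1)\,f_i\exp\{O((m+i)e^{-L/4})\}.$$
The second part follows from (6), because $me^{-L/4}\to0$.

## Appendix D. Derivation of (23)

Write $t=\tanh w$ and $\hat t=\tanh\hat w$. At a solution of the form (21), the RS functional of [4] is
$$\begin{aligned}-\beta g={}&\frac Cp\log\cosh\beta+\mathbb E_{\mathcal V_C}\log(2\cosh w)-C\,\mathbb E\Big[\frac{1+t\hat t}{1+\tanh h\tanh\hat h}\log\frac{\cosh(w+\hat w)}{\cosh w}\Big]\\&+\frac Cp\,\mathbb E\Big[\frac{1+J\theta\prod_{j=1}^pt_j}{1+J\theta\prod_{j=1}^p\tanh h_j}\log\Big(1+J\theta\prod_{j=1}^pt_j\Big)\Big].\end{aligned}$$
In the last two terms, the pairs $(h,w)$, $(\hat h,\hat w)$ and $(h_j,w_j)$ are independent cavity fields drawn from the fixed point.

We replace the two denominators containing $h$ by $1$, and we replace $\mathcal N^0$ by $\cosh(\beta h_0)$ in $\mathcal V_C$. The error is $O(C^2Lp^{-10})=o(\delta)$. After this replacement, (20) shows that the mean of $w\tanh w$ under $\mathcal V_C$ equals $\beta h_0\tanh(\beta h_0)+C\,\mathbb E[\hat w\hat t]$.

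Define the binary entropy $\mathsf h(w)=\log(2\cosh w)-w\tanh w$. We use the symmetry of $\hat w$ and the expansion
$$\hat w\hat t-\log\cosh\hat w=\frac12\sum_\pm(1\pm\hat t)\log(1\pm\hat t)=\sum_{l\ge1}\frac{\hat t^{\,2l}}{2l(2l-1)}.$$
With $\mu_l=\mathbb E_{\mathcal V_{C-1}}t^{2l}$, the fixed point satisfies $\mathbb E\hat t^{\,2l}=\theta^{2l}\mu_l^{p-1}$. We obtain
$$-\beta g=e_0+\delta\langle(1+e^{2w})\mathsf h(w)\rangle-\frac Cp\sum_{l\ge1}\frac{\theta^{2l}\,[1-p\mu_l^{p-1}+(p-1)\mu_l^p]}{2l(2l-1)}+o(\delta),\tag{D.1}$$
where $\langle\cdot\rangle$ is taken with $n=C$.

In the entropy term, $2w=\Delta$ and
$$(1+e^\Delta)\mathsf h(w)=\Delta_++O(\min(1,e^{\Delta/2})).$$
At the fixed point, $\bar Y=(u_k+o(1))L$ by (32). Hence (27)–(29) give
$$\langle(1+e^\Delta)\mathsf h(w)\rangle=L\sum_{i\ge k}\kappa^i(u_k+i-\gamma)+o(L)=L[u_k^2-\Lambda(u_k)+o(1)].\tag{D.2}$$

For the series, put $\pi_l=p(1-\mu_l)$ and $\chi=4l\varepsilon$. The square bracket in (D.1) is the probability that a binomial variable with $p$ trials and mean $\pi_l$ is at least $2$. It is at most $\pi_l^2/2$, and it is asymptotic to this value when $\pi_l\to0$. In the notation of section 4.3,
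$$\chi z-\tfrac12\chi^2z^2\le1-t^{2l}\le\min(\chi z,\sqrt{\chi z}).$$
We use the bound $\chi z$ on $\{\Delta>0\}$ and $\sqrt{\chi z}$ on $\{\Delta\le0\}$. By (29) and (30), uniformly in $l$,
$$C\pi_l\le(u_k+o(1))L\chi+o(1)\sqrt\chi .$$
The lower bound, applied on $\{\Delta>0\}$, shows that $C\pi_l=(u_k+o(1))L\chi$ when $\chi$ stays in a compact subset of $(0,\infty)$.

The square of the $\sqrt\chi$ term contributes $o(\varepsilon C^{-2})\sum_l\theta^{2l}/l=o(\varepsilon L/C^2)$ to the series. Since $\theta^{2l}=e^{-(1+o(1))\chi}$ and $\theta^{2l}\le e^{-\chi}$, the rest is a dominated Riemann sum with mesh $4\varepsilon$. The series therefore equals
$$(1+o(1))\frac{\varepsilon u_k^2L^2}{2C^2}\int_0^\infty e^{-\chi}\,d\chi .$$
By (7), multiplying by $C/p$ gives $L\delta[\frac12u_k^2+o(1)]$. Inserting this and (D.2) into (D.1) proves (23).

## References

[1] Franz S and Parisi G 1995 *J. Physique I* **5** 1401

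[2] Barrat A, Franz S and Parisi G 1997 *J. Phys. A: Math. Gen.* **30** 5593

[3] Zdeborová L and Krzakala F 2010 *Phys. Rev. B* **81** 224205

[4] Ueda M and Kabashima Y 2014 Replica analysis of Franz-Parisi potential for sparse systems, arXiv:1412.1909

[5] Mézard M and Montanari A 2006 *J. Stat. Phys.* **124** 1317

[6] Montanari A, Ricci-Tersenghi F and Semerjian G 2008 *J. Stat. Mech.* P04004

[7] Yu Q and Polyanskiy Y 2022 Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations, arXiv:2211.15242

[8] Méasson C, Montanari A and Urbanke R 2005 Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, arXiv:cs/0506083

[9] Montanari A and Urbanke R 2007 Modern coding theory: the statistical mechanics and computer science point of view, arXiv:0704.2857

[10] Crisanti A and Leuzzi L 2007 *Phys. Rev. B* **76** 184417

[11] Ikeda H, Miyazaki K, Yoshino H and Ikeda A 2017 Multiple glass transitions and higher order replica symmetry breaking of binary mixtures, arXiv:1710.08373

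[12] Aronow P M and Lopatto P 2026 Replica symmetry breaking at arbitrary depth, arXiv:2609.05317

[13] Achlioptas D and Coja-Oghlan A 2008 Algorithmic barriers from phase transitions, *Proc. 49th IEEE Symp. on Foundations of Computer Science* 793

[14] El Alaoui A, Montanari A and Sellke M 2023 Shattering in pure spherical spin glasses, arXiv:2307.04659

[15] Auffinger A, El Alaoui A and Sellke M 2025 On the discontinuous breaking of replica symmetry and shattering in mean-field spin glasses, arXiv:2506.02238

[16] Frieze A M 1990 *Discrete Math.* **81** 171

[17] Cooper C, Frieze A, Molloy M and Reed B 1996 *Combin. Probab. Comput.* **5** 1
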